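# One-Pass Learning of a Hidden Direction: Near-Linear Memory Requires $d^{k/2}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian single-index models and in non-Gaussian component analysis, about $d$ samples determine the hidden direction. General-purpose efficient methods need about $d^{k/2}$, where $k$ is the generative exponent of the model. The main evidence that this gap is inherent comes from statistical query and low-degree lower bounds, which do not cover stochastic gradient descent. In this study, we prove the threshold unconditionally for one-pass learners with near-linear memory. With $d\,\mathrm{polylog}(d)$ bits and unlimited computation, $d^{k/2}$ samples are necessary and sufficient up to logarithmic factors, both for detection and for weak recovery. The result holds at constant signal strength, for odd and even $k$, and for every link function whose labels have polylogarithmically many bits. For smooth models with large $k$, we further show that $d^{2-\varepsilon}$ bits still force $d^{\Omega(\varepsilon^2k)}$ samples.

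## 1. Introduction

A standard model of feature learning hides a unit vector $u\in\mathbb R^d$ in samples of the form
$$
X=(x,y),\qquad x=z\,u+(\mathrm{Id}-uu^\top)g, \tag{1}
$$
where $g\sim\mathcal N(0,\mathrm{Id})$ is independent of the pair $(z,y)$. If $z$ is standard Gaussian and $y$ is a possibly noisy function of $z$, then (1) is a *single-index model*. If there is no label and $z$ is non-Gaussian, it is *non-Gaussian component analysis* (NGCA).

The difficulty of finding $u$ is believed to be governed by the *generative exponent* $k$. This is the lowest order at which the conditional moments of $z$ given $y$ differ from the Gaussian moments. Although $\tilde O(d)$ samples suffice statistically, statistical query and low-degree calculations predict that efficient algorithms need about $d^{k/2}$ (Diakonikolas et al., 2017; Damian et al., 2024).

These calculations do not apply to stochastic gradient descent (SGD), which can be stronger than statistical queries (Abbe et al., 2021). Bounds for particular update rules are fragile. For instance, the threshold of Ben Arous et al. (2021) for plain online SGD can be bypassed by smoothing the loss (Damian et al., 2023) or by reusing batches (Dandi et al., 2024).

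Online methods do share one property: they read the stream once and keep little more than a few vectors. This leads to the following question.

> Does every one-pass learner with $\tilde O(d)$ bits of memory need about $d^{k/2}$ samples?

Dudeja and Hsu (2024) answered it for NGCA when $k$ is even and the signal vanishes at a sufficiently fast polynomial rate. For odd $k$, their bound is short by a factor $\sqrt d$. To our knowledge, the question has remained open for fixed models with $k\ge3$.

**Contributions:** We answer the question affirmatively. A learner with $M\ge d$ bits needs $(d^{3/2}/M)^k$ samples, up to logarithmic factors, whenever this quantity exceeds a polylogarithm (Theorem 1 and Corollary 1). A streaming version of a known algorithm matches the bound at $M=\tilde O(d)$ (Proposition 1). For smooth models, we also obtain a lower bound with exponent linear in $k$ for all $M\le d^{2-\varepsilon}$ (Theorem 2).

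## 2. Technical Background & Related Work

Let $\gamma$ be the standard Gaussian measure and $(h_j)$ its orthonormal Hermite polynomials. We write $P_u$ for the law (1). Under the *null* law $Q$, the label has the same marginal and $x\sim\mathcal N(0,\mathrm{Id})$ is independent of it. Let $\ell(\cdot,y)$ be the density of $z$ given $y$ with respect to $\gamma$, and define
$$
\varphi_u(x,y)=\frac{dP_u}{dQ}-1=\ell(\langle u,x\rangle,y)-1,\qquad \zeta_j(y)=\mathbb E[h_j(z)\mid y].
$$
The generative exponent is the least $j\ge1$ for which $\zeta_j$ is not almost surely zero. With $\rho=\langle u,u'\rangle$, Mehler's formula gives
$$
\kappa(\rho):=\mathbb E_Q[\varphi_u\varphi_{u'}]=\sum_{j\ge k}\mathbb E[\zeta_j^2]\,\rho^j. \tag{2}
$$

An *$M$-bit one-pass learner* starts from a fixed state $m_0\in\{0,1\}^M$ and iterates
$$
m_t=f_t(m_{t-1},X_t)\in\{0,1\}^M,\qquad t=1,\dots,n. \tag{3}
$$
Its output, either a decision or a unit vector $\hat u$, is a function of $m_n$. All maps are arbitrary measurable functions, and they may depend on a random seed that is not charged to the memory.

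Superlinear memory lower bounds for learning began with Raz (2016; 2017). They were generalized by Garg et al. (2018) and Beame et al. (2018), whose bounds rest on extractor-type properties of the problem. Quadratic memory barriers are also known for nearly noiseless Gaussian regression (Sharan et al., 2019), and Garg et al. (2026) treat sparse planted structures.

The closest work is that of Dudeja and Hsu (2024). For NGCA with a polynomially small signal strength $\lambda$, they show that the product of samples, passes and memory must be about $d^{\lceil (k+1)/2\rceil}/\lambda^2$. Unlike ours, their bound allows several passes. A recent preprint (arXiv:2612.42591) treats NGCA instances at constant total variation distance from the Gaussian. It reports tightness up to constants in the exponent for polylogarithmic memory.

## 3. Memory–Sample Bounds for Hidden Directions

Throughout, $u$ is uniform on the unit sphere and $d\ge3$. Proofs are deferred to the supplementary document.

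### 3.1. Near-linear memory

**Assumption 1.** There are $k\ge2$, $B\ge2$, $\Gamma\ge1$ and $\lambda\in(0,1]$ such that, for every $y$,
$$
\ell(\cdot,y)\le B,\qquad \zeta_j(y)=0\ \ (1\le j<k),\qquad |\zeta_j(y)|\le\lambda\Gamma^{j/2}\ \ (j\ge k).
$$

Every model with $\ell\le B$ and exponent $k\ge2$ satisfies this assumption with $\lambda=1$ and $\Gamma=B$, because $\sum_j\zeta_j(y)^2\le B$. The parameters may also depend on $d$.

**Theorem 1.** *There are absolute constants $A$ and $C$ with the following property. Let Assumption 1 hold, let $M\ge d$, and set*
$$
\eta=\frac{A\,k\,\Gamma^2M\sqrt{\log(Bdn)}}{d^{3/2}}.
$$
*If $\eta\le1/2$ and $n\lambda^2\eta^k\le1$, then for every $M$-bit one-pass learner:*

1. *its acceptance probabilities under the planted and null models differ by at most $C\big(\sqrt{n\lambda^2\eta^k}+1/d\big)$;*
2. *its estimate satisfies $\mathbb P(|\langle\hat u,u\rangle|\ge\sqrt\eta)\le1/d$.*

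For fixed $k,B,\Gamma$ and $M=\tilde O(d)$, we have $\eta=\tilde O(d^{-1/2})$. Detection and weak recovery then need $\tilde\Omega(d^{k/2}/\lambda^2)$ samples, whatever the parity of $k$.

Since $B$ enters $\eta$ only through its logarithm, the theorem also covers deterministic link functions read at finite precision.

**Corollary 1.** *Consider any single-index model with generative exponent $k\ge2$, with labels rounded to at most $2^b$ values by any measurable rule. There is a constant $C_k$ such that the following holds for $M\ge d$ and*
$$
\eta=C_k\,M\,d^{-3/2}\log^2 d\,\sqrt{b+\log d}.
$$
*If $n=o(\eta^{-k})$, then every $M$-bit one-pass learner has testing advantage $o(1)$, and $\langle\hat u,u\rangle\to0$ in probability.*

### 3.2. Subquadratic memory

Theorem 1 becomes vacuous near $M=d^{3/2}$. Smoothness allows us to go further.

**Assumption 2.** The model does not depend on $d$, has generative exponent $k$, and satisfies $\ell\le B$ and $|\partial_z^2\ell|\le B$ for some $B\ge2$.

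**Theorem 2.** *Let Assumption 2 hold, and let $\varepsilon\in(0,1)$ satisfy $\varepsilon^2k\ge1000$. If $M\le d^{2-\varepsilon}$ and $n\le d^{\varepsilon^2k/1000}$, then every $M$-bit one-pass learner has testing advantage $o(1)$, and $\langle\hat u,u\rangle\to0$ in probability.*

We have not optimized the constant $1000$. The memory exponent $2$ cannot be raised, since $\tilde O(d^2)$ bits hold a statistically sufficient sample.

### 3.3. A matching algorithm

The upper bound combines partial traces with power iteration (Hopkins et al., 2016; Anandkumar et al., 2017; Damian et al., 2024). We claim no novelty for it, and only verify that it fits the model (3).

**Proposition 1.** *Fix a model with bounded $\ell$ and exponent $k\ge2$. A one-pass learner with $O(d\log d)$ bits and $O(d^{k/2}\log^5d)$ samples attains $|\langle\hat u,u\rangle|=1-o(1)$, and distinguishes the planted model from the null, with probability $1-o(1)$.*

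With Theorem 1, this determines the sample complexity under near-linear memory as $\tilde\Theta(d^{k/2})$.

### 3.4. Connections to existing approaches

We first explain informally why extractor arguments stall at linear memory. A spherical cap of directions with mass $e^{-I}$ is biased by a set of samples with mass about $e^{-d/I}$. The product of the two exponents, which is the resulting memory bound, is only $d$. To do better, one must show that the relevant posteriors do not resemble caps.

We study the posterior of $u$ given *two* memory states, and two independent draws $u,u'$ from it. Up to logarithms, the proof closes the following loop.

- If $|\langle u,u'\rangle|\lesssim d^{-1/2}$, then each bit of memory adds only about $d^{-1/2}$ to the log-likelihood ratio. That ratio is therefore at most $I\approx M/\sqrt d$.
- If the log-likelihood ratio is at most $I$, hypercontractivity gives the coarse bound $|\langle u,u'\rangle|\lesssim I/d$.
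- Under the coarse bound, each sample multiplies an exponential moment of the overlap by at most $1+O((I/d)^k)$. The overlap thus stays of order $d^{-1/2}$ for $(d/I)^k$ steps.

Stopping when a likelihood ratio becomes large follows Raz (2017). Sharing the memory budget among the samples is related to the information cost of Braverman et al. (2020). Second moments restricted to small overlaps underlie the Franz–Parisi criterion (Bandeira et al., 2022). Here that restriction is derived from the memory constraint.

## 4. Worked Examples

### 4.1. Gaussian mixtures

Let $(t_i,w_i)_{i\le q}$ be the $q$-point Gauss–Hermite rule, and take $z\sim\sum_iw_i\,\mathcal N(t_i/\sqrt2,1/2)$, as in the construction of Diakonikolas et al. (2017). Then $P_u$ is a mixture of $q$ Gaussians, $k=2q$, and Assumption 2 holds. With near-linear memory, distinguishing this mixture from $\mathcal N(0,\mathrm{Id})$ takes $\tilde\Theta(d^q)$ samples. With $d^{2-\varepsilon}$ bits and $q$ large, it takes $d^{\Omega(\varepsilon^2q)}$.

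### 4.2. Neural networks

Consider a two-layer network of width $h=d^{o(1)}$, trained online at polylogarithmic precision with batches of size at most $h$. The weights, a constant number of optimizer buffers and the current batch occupy $\tilde O(hd)$ bits. By Corollary 1, a given neuron needs $d^{k/2-o(1)}$ samples to reach constant correlation with $u$. This holds for every loss, activation and step-size schedule. It covers momentum, clipping, Adam, and arbitrary reuse of the current batch.

## 5. Conclusion and Future Directions

We showed that the generative exponent determines the one-pass sample complexity of hidden-direction models under near-linear memory, with no computational assumption.

Three questions remain open. We do not know the exact exponent when $M=d^{1+c}$ with $0<c<1$. Our overlap recursion needs each sample to be fresh, so it does not cover several passes. Finally, noiseless labels of infinite precision fall outside our assumptions.

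---

# Supplementary Document

## 6. Proof of Theorem 1

It suffices to treat $u$ uniform on the cube $\{\pm d^{-1/2}\}^d$. Indeed, a Haar rotation included in the seed turns this prior into the uniform prior on the sphere. We then fix the seed, so that the learner is deterministic.

Let $P$ be the joint planted law of $(u,X_1,\dots,X_n)$. We also use $P_u$ and $Q$ for the laws of whole streams. The symbol $\mathbb E_{u,u'}$ averages over two independent uniform points of the cube, and $\rho=\langle u,u'\rangle$. In this section, $C$ denotes absolute constants that do not depend on $A$. Set
$$
L=\log(Bdn),\qquad \tau=15\sqrt{L/d},\qquad \delta=(dn)^{-2}\ge e^{-2L}.
$$
Lemmas 1–5 hold for any $\sigma$ satisfying
$$
\sigma\ge\tau,\qquad \Gamma\sigma\le1/2,\qquad n\lambda^2(\Gamma\sigma)^k\le1. \tag{4}
$$
Define
$$
I=d\sigma/16,\qquad \xi=2n\lambda^2(\Gamma\sigma)^k+nB(d+1)e^{-d\sigma^2/16}.
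$$
The second term of $\xi$ is at most $e^{-12L}\le d^{-2}$, so $\xi\le3$.

For $0\le a\le b\le n$, put
$$
\Lambda_{a,b}=\log\frac{P_u(m_b\mid m_a)}{Q(m_b\mid m_a)},\qquad G_j=\{\Lambda_{a,b}\le I\text{ for all }a\le b\le j\}.
$$
The event $G_j$ depends only on $(u,X_1,\dots,X_j)$. The complement of $G_n$ is covered by the at most $n^2$ events
$$
\mathcal A_{a,b}=G_{b-1}\cap\{\Lambda_{a,b}>I\},\qquad a<b.
$$
We will show that each has probability less than $\delta$.

### 6.1. Bounded likelihood ratios keep overlaps small

Let $w(\rho)$ be either $1$ or $e^{d\rho^2/16}$, and write
$$
\Phi_w(r)=\mathbb E_{u,u'}[w(\rho)r(u)r(u')].
$$
Since $w$ is a power series with nonnegative coefficients, $\Phi_w$ is a positive semidefinite form, hence convex. Since $w\ge1$, it is monotone on nonnegative functions, where it satisfies $\Phi_w(r)\ge\|r\|_1^2$.

**Lemma 1.** *If $0\le r\le e^{2I}$, then*
$$
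\mathbb E_{u,u'}\big[w(\rho)\,|\kappa(\rho)|\,r(u)r(u')\big]\le\frac{\xi}{n}\big(1+\Phi_w(r)\big).
$$

*Proof.* For $0<\theta\le1/4$, two-function hypercontractivity on the cube (O'Donnell, 2014) gives the first inequality in
$$
\mathbb E_{u,u'}\Big[r(u)r(\pm u')\prod_{i=1}^d(1+\theta d\,u_iu_i')\Big]\le\|r\|_{1+\theta}^2\le(1+\|r\|_1^2)e^{4I\theta}.
$$
The second follows from $\mathbb E r^{1+\theta}\le\|r\|_1e^{2I\theta}$. The product is at least $e^{\theta d\rho-\theta^2d}$. For a value $s$ with $|s|>\sigma$, the choice $\theta=|s|/4$ therefore yields
$$
\mathbb E_{u,u'}\big[r(u)r(u')\mathbf 1\{\rho=s\}\big]\le(1+\Phi_w(r))\,e^{-ds^2/8}.
$$
The overlap takes $d+1$ values and $|\kappa|\le B$. Hence the region $|\rho|>\sigma$ contributes at most $B(d+1)e^{-d\sigma^2/16}(1+\Phi_w(r))$. On the region $|\rho|\le\sigma$, (2) and (4) give $|\kappa|\le2\lambda^2(\Gamma\sigma)^k$. ∎

Fix a time $t_0$, and let $S_j=(m_{j\wedge t_0},m_j)$. Then $S_j$ is a function of $(S_{j-1},X_j)$. Write $Z_j(u)=\prod_{i\le j}(1+\varphi_u(X_i))$, and define
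$$
r_j(u)=\mathbb E_Q[Z_j(u)\mathbf 1_{G_j}\mid S_j],\qquad \bar r_j(u)=\mathbb E_Q[Z_j(u)\mathbf 1_{G_{j-1}}\mid S_j].
$$

**Lemma 2.** *For $1\le j\le n$,*
$$
1+\mathbb E_Q\Phi_w(r_j)\le1+\mathbb E_Q\Phi_w(\bar r_j)\le e^\xi(1+\Phi_w(1))\le C.
$$

*Proof.* By the Markov property,
$$
\mathbb E_Q[Z_j\mid S_j]=\exp(\Lambda_{0,j\wedge t_0}+\Lambda_{j\wedge t_0,j}).
$$
The function $r_j$ vanishes unless both terms in the exponent are at most $I$. Thus $r_j\le e^{2I}$.

Under $Q$, the sample $X_j$ is independent of the past, so
$$
\bar r_j(u)=\mathbb E_Q\big[r_{j-1}(u)(1+\varphi_u(X_j))\mid S_j\big].
$$
Jensen's inequality and Lemma 1 give
$$
\begin{aligned}
1+\mathbb E_Q\Phi_w(\bar r_j)&\le1+\mathbb E_Q\mathbb E_{u,u'}\big[w(1+\kappa)\,r_{j-1}(u)r_{j-1}(u')\big]\\
&\le(1+\xi/n)\big(1+\mathbb E_Q\Phi_w(r_{j-1})\big).
\end{aligned}
$$
Iterate, using $r_0=1$ and $0\le r_j\le\bar r_j$. Finally, $\Phi_w(1)\le(7/8)^{-1/2}$ because $\sqrt d\,\rho$ is $1$-sub-Gaussian. ∎

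Suppose now that $P(\mathcal A_{a,b})\ge\delta$ for some $a<b$. Let $P'=P(\,\cdot\mid\mathcal A_{a,b})$, with expectation $\mathbb E'$. For $a<t\le b$, define
$$
\nu_t=P'(u\in\cdot\mid m_{t-1},m_b),\qquad \mu_t=P'(X_t\in\cdot\mid m_{t-1},m_b),\qquad F_t=\int\varphi_u\,\nu_t(du).
$$

**Lemma 3.** $\ \mathbb E'\big[\nu_t^{\otimes2}(|\rho|>\tau)\big]\le Ce^{-5L}$.

*Proof.* Take $t_0=t-1$. Let $p$ be the density of $(S_b,u)$ under $P'$ with respect to the product of the null law of $S_b$ and the prior. Since $\mathcal A_{a,b}\subset G_{b-1}$, we have $p\le\bar r_b/\delta$.

For fixed $S_b$, put $V=\mathbb E_{u,u'}[p(u)p(u')\mathbf 1\{|\rho|>\tau\}]$, so that $V\le\|p\|_1^2$. With $w=e^{d\rho^2/16}$ and the convention $0/0=0$, the quantity to be bounded is
$$
\mathbb E_Q\frac{V}{\|p\|_1}\le\sqrt{\mathbb E_QV}\le\delta^{-1}e^{-d\tau^2/32}\sqrt{\mathbb E_Q\Phi_w(\bar r_b)}\le Ce^{2L-7L}.\qquad∎
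$$

### 6.2. An entropy inequality for the memory

Define
$$
\alpha_t=\mathbb E'\,\mathrm{KL}(\mu_t\|Q),\qquad \Delta_t=\mathbb E'\log(1+F_t(X_t)).
$$
All sums over $t$ run over $a<t\le b$. We use the Gibbs inequality
$$
\mathbb E_\mu\psi\le\mathrm{KL}(\mu\|Q)+\log\mathbb E_Qe^\psi. \tag{5}
$$

**Lemma 4.** *If $\sum_t\Delta_t\le K^{-1}\sum_t\alpha_t+D$ with $K\ge2$ and $D\ge0$, then*
$$
I\le\frac{2(M+4L)}K+2D+2L.
$$

*Proof.* Let
$$
\beta_t=\mathbb E'\,\mathrm{KL}\big(P'(X_t\in\cdot\mid m_{t-1},m_b,u)\,\|\,P_u\big).
$$
All these divergences are finite, because the conditioning variables take finitely many values, $P'\le P/\delta$, and $\ell\le B$.

*Null transitions.* Write $q_t(m,s)=Q(m_b=s\mid m_t=m)$. Then $q_{t-1}(m,s)=\mathbb E_Q\,q_t(f_t(m,X),s)$. Applying (5) to $\mu_t$ gives
$$
\mathbb E'\log q_t(m_t,m_b)\le\alpha_t+\mathbb E'\log q_{t-1}(m_{t-1},m_b).
$$
Since $q_b(m_b,m_b)=1$, telescoping yields
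$$
-\mathbb E'\log Q(m_b\mid m_a)\le\sum_t\alpha_t. \tag{6}
$$

*Planted transitions.* Let $W=(X_{a+1},\dots,X_b)$. The chain rule and convexity give
$$
\sum_t\beta_t\le\mathbb E'\,\mathrm{KL}\big(P'(W\in\cdot\mid m_a,m_b,u)\,\|\,P_u^{\otimes(b-a)}\big).
$$
Under $P$, the law of $W$ given $(m_a,m_b,u)$ is $P_u^{\otimes(b-a)}$ conditioned on an event of probability $P_u(m_b\mid m_a)$. The average divergence between the $P'$- and $P$-conditional laws is at most $\mathrm{KL}(P'\|P)\le2L$. Therefore
$$
\sum_t\beta_t\le-\mathbb E'\log P_u(m_b\mid m_a)+2L\le M+4L. \tag{7}
$$
The last step uses Jensen's inequality and $\mathbb E'[1/P_u(m_b\mid m_a)]\le2^M/\delta$.

*Comparison.* The mixture $\int P_u\,\nu_t(du)$ equals $(1+F_t)Q$. Joint convexity of the divergence gives
$$
\alpha_t-\Delta_t=\mathbb E'\,\mathrm{KL}\big(\mu_t\,\|\,(1+F_t)Q\big)\le\beta_t.
$$
Put $Y=\sum_t(\alpha_t-\beta_t)$. By the hypothesis, $Y\le(Y+\sum_t\beta_t)/K+D$, and so $Y\le2(M+4L)/K+2D$. On the other hand, (6) and (7) give $I\le\mathbb E'\Lambda_{a,b}\le Y+2L$. ∎

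### 6.3. Consequences for testing and estimation

**Lemma 5.** *If $P(\mathcal A_{a,b})<\delta$ for all $a<b$, then the testing advantage is at most $C(\sqrt\xi+1/d)$, and $P(|\langle\hat u,u\rangle|\ge\sqrt\sigma)\le1/d$.*

*Proof.* We have $P(G_n)\ge1-d^{-2}$. Take $t_0=0$ and let $R=\|r_n\|_1$, which is a function of $m_n$. The planted law of $m_n$ dominates $R\cdot Q$, and $\mathbb E_QR=P(G_n)$. Lemma 2 with $w=1$ gives $\mathbb E_QR^2\le2e^\xi-1$. The total variation distance is thus at most
$$
\mathbb E_Q(1-R)_+\le\sqrt{\mathbb E_Q(1-R)^2}\le\sqrt{2(e^\xi-1)+2d^{-2}}.
$$
On $G_n$, we have $\Lambda_{0,n}\le I$. A change of measure and Hoeffding's inequality give
$$
P(|\langle\hat u,u\rangle|\ge\sqrt\sigma)\le d^{-2}+2e^{I-d\sigma/2}\le3d^{-2}\le1/d,
$$
where we used $d\sigma\ge d\tau^2=225L$. ∎

### 6.4. Small overlaps make each stored bit uninformative

**Lemma 6.** *Let $K=\lfloor1/(8\Gamma\tau)\rfloor$ and $\omega=2\lambda^2(2k\Gamma\tau)^{k-2}$. If the unit vectors $u_1,\dots,u_K$ have pairwise inner products in $[-\tau,\tau]$, then*
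$$
\mathbb E_Q\prod_{i\le K}(1+\varphi_{u_i}/2)\le1+\omega.
$$

*Proof.* We use a moment estimate in the style of Taqqu (1977). Take $j\ge2$ of the vectors, and let $z_1,\dots,z_j$ be the corresponding projections of $x$.

By the diagram formula, $\mathbb E\prod_ih_{e_i}(z_i)$ is a sum, with positive coefficients, of products of $\sum_ie_i/2$ off-diagonal correlations. We compare it with the case where all $z_i$ equal one standard Gaussian $z$. Hölder's inequality and the hypercontractive bound $\|h_e\|_j\le j^{e/2}$ then give
$$
\Big|\mathbb E\prod_ih_{e_i}(z_i)\Big|\le\tau^{\sum_ie_i/2}\,\mathbb E\prod_ih_{e_i}(z)\le\prod_i(j\tau)^{e_i/2}.
$$
The covariance of $(z_i)$ has eigenvalues in $(0,2)$, so its density lies in $L^2(\gamma^{\otimes j})$. For each $y$, we may therefore insert the Hermite expansions term by term. Since $\Gamma j\tau\le1/8$,
$$
\Big|\mathbb E_Q\prod_{i\le j}\varphi_{u_i}\Big|\le\Big(\lambda\sum_{e\ge k}(\Gamma j\tau)^{e/2}\Big)^j\le\big(2\lambda(\Gamma j\tau)^{k/2}\big)^j.
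$$
Now expand the product in the statement. Terms with one factor have mean zero. Using $\binom Kj\le(3K/j)^j$ and $3K\Gamma\tau\le1/2$, the terms with at least two factors sum to at most
$$
\sum_{j=2}^K\Big(\frac\lambda2(\Gamma j\tau)^{k/2-1}\Big)^j\le\lambda^2(\Gamma\tau)^{k-2}\sum_{j\ge2}j^{k-2}2^{-j}\le\omega.
$$
The last step uses $j^{k-2}2^{-j/2}\le(2k)^{k-2}$. ∎

**Lemma 7.** *With $K\ge1$ and $\omega$ as in Lemma 6,*
$$
\Delta_t\le\frac{2(\alpha_t+\omega)}K+\frac Cn.
$$

*Proof.* Fix $(m_{t-1},m_b)$. Draw $K$ groups of $N=\lceil e^{2L}\rceil$ independent points from $\nu_t$, independently of $X\sim\mu_t$. Let $F^{(i)}$ be the average of $\varphi_u$ over group $i$.

Suppose that all pairwise overlaps among the $KN$ points lie in $[-\tau,\tau]$. Averaging Lemma 6 over the choice of one point per group gives $\mathbb E_Q\prod_i(1+F^{(i)}/2)\le1+\omega$. By (5),
$$
\frac1K\sum_{i\le K}\mathbb E_{\mu_t}\log(1+F^{(i)}/2)\le\frac{\mathrm{KL}(\mu_t\|Q)+\omega}K.
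$$
For any other configuration, the left side is at most $B/2$. Such configurations have probability at most $(KN)^2\nu_t^{\otimes2}(|\rho|>\tau)$.

For each $X$, the mean of $|F^{(i)}(X)-F_t(X)|$ over the draws is at most $B/\sqrt N$. The map $s\mapsto\log(1+s/2)$ is $1$-Lipschitz on $[-1,\infty)$, and $\log(1+s)\le2\log(1+s/2)$. Averaging and applying Lemma 3, we obtain
$$
\Delta_t\le\frac{2(\alpha_t+\omega)}K+\frac{2B}{\sqrt N}+CB(KN)^2e^{-5L}.
$$
Since $K^2\le d$ and $e^L=Bdn$, the last two terms are at most $C/n$. ∎

### 6.5. Completing the proof

Take $\sigma=\eta/\Gamma$, so that
$$
I=\frac{A}{240}\,k\,\Gamma\tau M.
$$
Because $M\ge d$, we have $2k\Gamma\tau\le30\eta/A$. For large $A$, this implies (4), $K\ge4$ and $1/K\le16\Gamma\tau$. It also implies $n\lambda^2(2k\Gamma\tau)^k\le1$, whence
$$
\frac{2n\omega}K\le\frac{64\,\Gamma\tau}{(2k\Gamma\tau)^2}\le\frac4\tau.
$$

Suppose that $P(\mathcal A_{a,b})\ge\delta$ for some $a<b$. By Lemma 7, we may apply Lemma 4 with $K/2$ in place of $K$ and with $D=4/\tau+C$. Each of $1$, $L$ and $1/\tau$ is at most $d\tau\le M\tau\le M$. Hence
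$$
I\le64\,\Gamma\tau(M+4L)+8/\tau+C+2L\le C\,\Gamma\tau M.
$$
This is a contradiction when $A$ is large enough. Lemma 5 now gives both claims, since $\xi\le2n\lambda^2\eta^k+d^{-2}$ and $\sigma\le\eta$. ∎

## 7. Proof of Corollary 1

Let $y$ denote the rounded label. By the tower property, $\zeta_j(y)=0$ for $1\le j<k$. Call $y$ *regular* if
$$
\mathbb P(y)\ge2^{-b}d^{-k}\qquad\text{and}\qquad\mathbb E[e^{z^2/4}\mid y]\le d^k.
$$
Since $\mathbb Ee^{z^2/4}=\sqrt2$, a label is irregular with probability at most $3d^{-k}$. As $n\le d^{k/2}$, conditioning all labels to be regular changes the planted and null streams by at most $3/d$ in total variation. It leaves $\ell$ unchanged.

For regular $y$, we have $\ell(\cdot,y)\le1/\mathbb P(y)\le2^bd^k$. Put $\theta=1/(4k\log d)$. Mehler's formula gives $\sum_j\theta^jh_j(z)^2\le2e^{\theta z^2}$. By Jensen's inequality,
$$
\theta^j\zeta_j(y)^2\le2\,\mathbb E[e^{\theta z^2}\mid y]\le2d^{4\theta k}=2e.
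$$
Thus Assumption 1 holds with $\lambda=1$, $B=2^bd^k$ and $\Gamma=8ek\log d$. The claim follows from Theorem 1. ∎

## 8. Proof of Theorem 2

We keep the notation of Section 6, with $\lambda=1$ and $\Gamma=B$. Constants may now depend on $k$, $B$ and $\varepsilon$, and $d$ is large. Choose
$$
\sigma=16\,d^{-\varepsilon/2},\qquad I=d^{1-\varepsilon/2},
$$
and an even integer $p\in[\varepsilon k/8,\varepsilon k/4]$. Then (4) holds and $(d+1)^p\xi\to0$. By Lemma 5, it suffices to derive a contradiction from $P(\mathcal A_{a,b})\ge\delta$. Fix $a<t\le b$ and take $t_0=t-1$.

**Step 1: the posterior has no direction of large second moment.** Define
$$
\tilde r_j(u)=\mathbb E_Q\Big[\prod_{i\le j}\big(1+\mathbf 1_{G_{i-1}}\varphi_u(X_i)\big)\,\Big|\,S_j\Big].
$$
The product is nonnegative and equals $Z_j$ on $G_{j-1}$. Hence $\tilde r_j\ge\bar r_j$, and
$$
\tilde r_j(u)=\mathbb E_Q\big[\tilde r_{j-1}(u)+r_{j-1}(u)\varphi_u(X_j)\mid S_j\big].
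$$
Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $p$ on the cube. Its kernel is bounded by $(d+1)^p$. Jensen's inequality and $\mathbb E_Q\varphi_u=0$ give
$$
\mathbb E_Q\|\Pi\tilde r_j\|_2^2\le\mathbb E_Q\|\Pi\tilde r_{j-1}\|_2^2+(d+1)^p\,\mathbb E_Q\mathbb E_{u,u'}\big[|\kappa|\,r_{j-1}(u)r_{j-1}(u')\big].
$$
By Lemmas 1 and 2, the last term is at most $C(d+1)^p\xi/n$. Therefore $\mathbb E_Q\|\Pi\tilde r_b\|_2^2\le2$.

Let $T=d\,\|\int uu^\top\nu_t(du)\|_{\rm op}$, and let $v$ be a top unit eigenvector of this matrix. Both are functions of $S_b$. The polynomial $u\mapsto(\sqrt d\langle u,v\rangle)^p$ has degree at most $p$. By Khintchine's inequality, its $L^2$ norm is at most $(2p)^{p/2}$. Consequently,
$$
\mathbb E'T^{p/2}\le\delta^{-1}\,\mathbb E_Q\mathbb E_u\big[\tilde r_b(u)(\sqrt d\langle u,v\rangle)^p\big]\le C(dn)^2.
$$
Both $d$ and $n$ are at most $d^{\varepsilon^2k/1000}$, so Markov's inequality gives
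$$
P'(T>d^{\varepsilon/4})\le C(dn)^2d^{-\varepsilon^2k/64}\le1/n. \tag{8}
$$

**Step 2: a transport bound on $\Delta_t$.** Fix $(S_b,y)$, and regard $F_t$ as a function of $x$. It has Gaussian mean zero, and its Hessian has operator norm at most $BT/d$. Moreover,
$$
\sum_{j\ge k}j\zeta_j(y)^2\le\sum_{j\ge k}j(j-1)\zeta_j(y)^2=\|\partial_z^2\ell(\cdot,y)\|_{L^2(\gamma)}^2\le B^2.
$$
For $g\sim\mathcal N(0,\mathrm{Id})$, it follows that
$$
\mathbb E\|\nabla F_t(g)\|^2=\sum_{j\ge k}j\zeta_j(y)^2\int\rho^j\,d\nu_t^{\otimes2}\le B^2\int|\rho|^k\,d\nu_t^{\otimes2}.
$$
Taylor's theorem and Young's inequality give
$$
F_t(x)\le F_t(g)+\frac d2\|\nabla F_t(g)\|^2+\frac{1+BT}{2d}\|x-g\|^2.
$$
By Talagrand (1996), any law $\mu$ on $\mathbb R^d$ admits a coupling of $x\sim\mu$ with $g$ such that $\mathbb E\|x-g\|^2\le2\,\mathrm{KL}(\mu\|\gamma^{\otimes d})$. We apply this to $\mu_t(\cdot\mid y)$ and average over $y$, which yields
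$$
\mathbb E_{\mu_t}F_t\le\frac{1+BT}d\,\mathrm{KL}(\mu_t\|Q)+\frac{dB^2}2\int|\rho|^k\,d\nu_t^{\otimes2}.
$$
Use this bound when $T\le d^{\varepsilon/4}$, and use $F_t\le B$ otherwise. Then $\log(1+s)\le s$, (8) and Lemma 3 give
$$
\Delta_t\le Cd^{\varepsilon/4-1}\alpha_t+Cd(\tau^k+e^{-5L})+B/n\le Cd^{\varepsilon/4-1}\alpha_t+C/n.
$$

**Step 3: the contradiction.** Lemma 4 now gives
$$
d^{1-\varepsilon/2}=I\le C\,Md^{\varepsilon/4-1}+C\log d\le Cd^{1-3\varepsilon/4},
$$
which is false for large $d$. ∎

## 9. Proof of Proposition 1

Let $H_k(x)$ be the Hermite tensor, normalized by $\langle H_k(x),v^{\otimes k}\rangle=h_k(\langle v,x\rangle)$ for unit $v$. Set $W=\zeta_k(y)H_k(x)/\mathbb E\zeta_k^2$, so that $\mathbb E_{P_u}W=u^{\otimes k}$. Since $\ell$ and $\zeta_k$ are bounded, $\mathbb E_{P_u}\langle W,U\rangle^2\le C\|U\|_F^2$ for every tensor $U$. Here $C$ depends only on the model.

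A *round of type $j$* starts from a unit vector $v$. It contracts $W$ with $v^{\otimes j}\otimes\mathrm{Id}^{\otimes(k-1-j)/2}$, averages the resulting vector over $\lceil d^{k/2}\log^4d\rceil$ fresh samples, and normalizes.

With $s=\langle v,u\rangle$, the average equals $s^ju+e$ for a centered error $e$. The variance of $e$ in each direction is at most $Cd^{-(1+j)/2}/\log^4d$. By Chebyshev's inequality, with probability $1-O(\log^{-2}d)$,
$$
\|e\|\le\frac{d^{(1-j)/4}}{\log d},\qquad|\langle e,u\rangle|\le\frac{d^{-(1+j)/4}}{\log d}.
$$
If also $|\langle e,u\rangle|\le|s|^j/2$, then the new overlap $s'$ satisfies
$$
\frac{|s'|}{\sqrt{1-s'^2}}\ge\tfrac12|s|^j\,d^{(j-1)/4}\log d. \tag{9}
$$

For even $k$, start from a uniformly random $v$. It has $|s|\ge2d^{-1/2}/\log d$ with probability $1-o(1)$. Then use rounds of type $1$.

For odd $k$, one round of type $0$ gives $|s|\ge d^{-1/4}$. Then use rounds of type $2$.

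In both cases, the condition for (9) holds in each subsequent round, and its right side is at least $|s|(\log d)/2$. After $\lceil\log d\rceil$ rounds, $|s|=1-o(1)$, with total failure probability $o(1)$.

To test, average $\langle W,v^{\otimes k}\rangle$ over one more batch and compare its absolute value with $1/2$. Each summand has bounded variance, with mean $s^k$ under $P_u$ and mean $0$ under $Q$.

The learner stores only $v$ and one running sum. With probability $1-o(1)$, their entries are polynomially bounded. Thus $O(\log d)$ bits per entry make rounding errors negligible compared with the bounds on $e$. ∎
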